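# Operator Splitting for Convex Constrained Markov Decision Processes with Truncated Inner Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OS-CMDP algorithm of Grontas, Tsiamis, and Lygeros solves Markov decision processes (MDPs) with convex constraints by nesting a regularized policy iteration inside the Douglas–Rachford algorithm. Its convergence theorem requires an infinite inner loop. We remove this requirement without changing the updates or restricting the constraints. For monotone schedules with $\ell_k$ inner steps and non-summable relaxation $\omega_k$, the iterates approach the primal-dual solution set whenever $\omega_k/\ell_k\to0$, however slowly. Logarithmically many inner steps give convergence to a single solution, an $o(1/\sqrt k)$ residual, and correct infeasibility detection. One inner step gives convergence and detection if $\sum_k\omega_k^3<\infty$. For feasible polyhedral constraints, a constant, instance-dependent number of steps gives linear convergence. The growth condition is sharp: with constant relaxation, a nondecreasing schedule solves every instance from every initialization if and only if it is unbounded.

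## I. Introduction

Constrained MDPs (CMDPs) describe sequential decision problems in which a cost is minimized subject to further specifications [2]. In terms of occupancy measures, many safety, imitation, and exploration requirements are convex constraints. For this class, Grontas, Tsiamis, and Lygeros [1] proposed OS-CMDP, an instance of the Douglas–Rachford algorithm (DRA). Each iteration projects onto the constraint set and solves a regularized MDP through an inner loop, called quadratically regularized policy iteration (QRPI). Their main result [1, Prop. 2] gives last-iterate convergence when every inner loop runs to optimality. Their implementation uses two warm-started inner steps, a choice supported by experiments only.

The classical theory of the inexact DRA requires summable errors [3], possibly weighted by the relaxation [4]. This is the route suggested in [1, Sec. V]. Relative error criteria [5], [6] are less demanding, but they also require an accuracy test in the inner loop. Inner loops of bounded length have been analyzed for problems with a smooth term [7] and for strongly convex quadratic programs [8]. For linearly constrained MDPs, Lu et al. [9] recently treated a fixed number of inner policy updates, after regularizing both the policy and the multipliers.

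With one inner step and no relaxation, OS-CMDP is a three-block alternating direction method of multipliers on the dual problem. Such methods can diverge [10], even when the last block is the identity [11]. Convergence can be restored by an additional block update [12], which changes the algorithm. Closest to our work, Hong and Luo [13] and Hong et al. [14] obtain convergence with small or vanishing dual steps. They use an error bound for the whole augmented Lagrangian, verified for compact polyhedral domains and special objectives. Those hypotheses do not cover a general convex constraint set. We borrow their idea of adding an inner and an outer optimality measure, but we need an error bound only for the MDP dynamics.

Our contributions are the following.

- We construct a globally Lipschitz Lyapunov function for QRPI that depends only on the dynamics. It controls the inner error while the regularized MDP changes.
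- Under the constraint qualification of [1], we prove convergence to the solution set as soon as the ratio of the relaxation to the number of inner steps vanishes. No summability is required.
- We recover the full conclusion of [1, Prop. 2], with a rate, and the infeasibility certificate of [1, Prop. 3]. Logarithmically many inner steps suffice, and so does one step with a decaying relaxation.

We also show that the growth condition is necessary, already for one state and four actions.

*Notation.* The norm is Euclidean. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, componentwise. The projection onto a closed convex set $\mathcal X$ is $\mathbb P_{\mathcal X}$, and its normal cone is $\mathrm N_{\mathcal X}$. A map $F$ is firmly nonexpansive if $\|F(x)-F(y)\|^2\le\langle F(x)-F(y),x-y\rangle$ for all $x,y$.

## II. Preliminaries and Problem Formulation

### A. Convex-Constrained Markov Decision Processes

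Consider an MDP with $S$ states and $A$ actions, and let $n=SA$. It has a row-stochastic transition matrix $P\in\mathbb R^{n\times S}$, a cost $c\in\mathbb R^n$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. Let $\Xi=\mathbf 1_A\otimes I_S$. The matrix $M=\gamma P-\Xi$ has full column rank [1, Lemma 1]. The occupancy measures form the non-empty polytope
$$\mathcal D=\{d\ge0 \mid M^\top d+(1-\gamma)\rho=0\},$$
which lies in the unit simplex. We study the problem
$$\text{minimize}\quad c^\top d\qquad\text{subject to}\quad d\in\mathcal C\cap\mathcal D .\tag{1}$$
Its set $\mathcal K$ of primal-dual solutions consists of the pairs $(d^\star,\nu^\star)$ with $\nu^\star-c\in\mathrm N_{\mathcal D}(d^\star)$ and $-\nu^\star\in\mathrm N_{\mathcal C}(d^\star)$.

### B. The Algorithm

Fix $\sigma>0$. Given $w$ and $\varphi$, one QRPI step [1, Eq. (13)] computes
$$\begin{aligned}
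V&=(M^\top M)^{-1}\big(M^\top(w/\sigma-c+\varphi)+(1-\gamma)\rho/\sigma\big),\\
a&=w-\sigma(c+MV),\qquad \varphi\leftarrow a^-/\sigma,\qquad d\leftarrow a^+ .
\end{aligned}\tag{2}$$

**Algorithm 1** (OS-CMDP [1], with relaxation). Choose $w_0\in\mathbb R^n$ and $\varphi_{-1}\ge0$. At iteration $k\ge0$, perform $\ell_k$ steps (2) with $w=w_k$, starting from $\varphi_{k-1}$. Call the result $(d_k,\varphi_k)$, and set
$$\nu_k=\frac{w_k-d_k}{\sigma},\qquad z_k=\mathbb P_{\mathcal C}(2d_k-w_k),\qquad w_{k+1}=w_k+\omega_k(z_k-d_k).\tag{3}$$

We allow $\ell_k=\infty$, which means taking the limit of the inner loop. The choice $\ell_k\equiv\infty$, $\omega_k\equiv1$ is the exact method analyzed in [1].

**Standing Assumption 1.** The set $\mathcal C$ is non-empty, closed, and convex. The sequence $(\omega_k)$ is nonincreasing in $(0,\bar\omega]$, where $\bar\omega<2$, and $t_k:=\sum_{j\le k}\omega_j\to\infty$. Moreover, $\ell_k\ge m_k$ for a nondecreasing sequence $(m_k)$ of positive integers.

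The numbers $\ell_k$ need not be monotone. If $\ell_k\to\infty$, one can take $m_k=\min\{k+1,\inf_{j\ge k}\ell_j\}\to\infty$. Our results are governed by the nonincreasing ratio
$$\eta_k:=\omega_k/m_k .$$

## III. Convergence Analysis

We first study QRPI, then feasible and infeasible instances, and finally the necessity of the growth condition. Derivations and proofs are in the Appendix.

### A. Convergence of QRPI

Let $Q=M(M^\top M)^{-1}M^\top$ and $b=-(1-\gamma)M(M^\top M)^{-1}\rho$, so that $\mathcal D=\{d\ge0\mid Qd=b\}$. Define
$$G(a)=a-(Qa^+-b),\qquad s(a)=\|Qa^+-b\| .\tag{4}$$
Successive vectors $a$ in one inner loop are related by $G$, which does not depend on $w$. If $a_k$ is the last such vector at iteration $k$, then $d_k=a_k^+$ and
$$a_{k+1}=G^{\ell_{k+1}-1}(a_k'),\qquad a_k':=G(a_k)+(I-Q)(w_{k+1}-w_k).\tag{5}$$
The exact solution of the regularized MDP is $\mathbb P_{\mathcal D}(w_k-\sigma c)=\mathbb P_{\mathcal D}(a_k)$.

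**Proposition 1.** *There are a constant $H\ge2$ and an $H$-Lipschitz function $W:\mathbb R^n\to[0,\infty)$, depending only on $(P,\gamma,\rho)$, such that for all $a\in\mathbb R^n$*
$$W(G(a))\le W(a)-s(a),\qquad s(G(a))\le s(a),\tag{6}$$
$$\min\{W(a),1\}\le Hs(a),\qquad \|a^+-\mathbb P_{\mathcal D}(a)\|\le Hs(a).\tag{7}$$

From now on, $q:=1-1/H$. By (6) and (7), an application of $G$ lowers $W$ by at least $1/H$ while $W>1$. Afterwards, it contracts $W$ by the factor $q$. Linear convergence for each fixed $w$ is shown in [1, Prop. 1]. Here a single function and a single rate serve for all $w$, $c$, and $\sigma$.

### B. Feasible Problem Instances

We use the constraint qualification of [1], which implies $\mathcal K\neq\emptyset$ [1, Prop. 2].

**Assumption 1.** Either $\mathcal D\cap\operatorname{ri}\mathcal C\ne\emptyset$, or $\mathcal C$ is a polyhedron and $\mathcal D\cap\mathcal C\neq\emptyset$.

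**Theorem 1.** *Under Assumption 1, the following hold for every initialization of Algorithm 1.*

*(i) If $\eta_k\to0$, then $\operatorname{dist}((d_k,\nu_k),\mathcal K)\to0$ and $d_k-z_k\to0$. In particular, $c^\top d_k$ tends to the optimal value, and $d_k$ converges if (1) has a unique solution.*

*(ii) If*
$$\sum_{k}\omega_k^3\,q^{2m_k}<\infty,\tag{8}$$
*then $(d_k,z_k,\nu_k)\to(d^\star,d^\star,\nu^\star)$ for some $(d^\star,\nu^\star)\in\mathcal K$, and*
$$\|d_k-z_k\|+\operatorname{dist}(d_k,\mathcal D)=o(t_k^{-1/2}).$$
*This part requires only $\mathcal K\ne\emptyset$ in place of Assumption 1.*

*(iii) If $\mathcal C$ is a polyhedron, there is $\bar\eta>0$, depending only on the problem data, $\sigma$, and $\bar\omega$, with the following property. Whenever $\lim_k\eta_k<\bar\eta$, we have $(d_k,z_k,\nu_k)\to(d^\star,d^\star,\nu^\star)$ for some $(d^\star,\nu^\star)\in\mathcal K$. The convergence is R-linear if $\inf_k\omega_k>0$.*

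The exact method satisfies (8) with $m_k=k+1$, so part (ii) contains [1, Prop. 2]. With constant relaxation, (8) holds if $m_k\ge\kappa\log k$ for large $k$, where $\kappa>1/(2\log(1/q))$. With $m_k\equiv1$, it reads $\sum_k\omega_k^3<\infty$.

### C. Infeasible Problem Instances

Let $v$ be the element of minimum norm in the closed convex set $\mathcal D-\mathcal C$. It is non-zero exactly when (1) is infeasible. For the exact method and any $w_0$, [1, Props. 3 and 4], building on [16], show that $w_k-w_{k+1}\to v$ and $d_{k+1}-d_k\to0$. For polyhedral $\mathcal C$, they also show that $d_k$ converges to a minimizer of $c^\top d$ over $\mathcal D\cap(\mathcal C+v)$. (The translate is printed as $\mathcal C-v$ in [1], but its proof uses $\mathcal C+v$.) These guarantees survive truncation.

**Proposition 2.** *Let (8) hold, with no feasibility assumption. Then $d_k-z_k\to v$ and $\operatorname{dist}(d_k,\mathcal D)\to0$. Hence, every limit point of $(d_k,z_k)$ is a closest pair of $\mathcal D$ and $\mathcal C$.*

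*If $\omega_k\equiv1$ and $\sum_kq^{m_k}<\infty$, then also $d_{k+1}-d_k\to0$. If, in addition, $\mathcal C$ is a polyhedron, then $d_k$ converges to a minimizer of $c^\top d$ over $\mathcal D\cap(\mathcal C+v)$.*

### D. Necessity of the Growth Condition

The threshold in Theorem 1(iii) cannot be made independent of the instance, even when the dynamics are fixed. Related obstructions for three-block methods appear in [10], [11].

**Proposition 3.** *Let $\sigma>0$, $\omega_k\equiv\omega\in(0,2)$, and $m\ge1$. For every sufficiently large integer $T$, there is a strictly feasible instance of (1) with one state, four actions, two linear inequality constraints, and a unique solution, with the following property. For $\ell_k\equiv m$, $w_0=0$, and $\varphi_{-1}=0$, the sequence $(d_k)$ has minimal period $T$.*

*Moreover, let $(\ell_k)$ be finite and eventually equal to $m$. If $T$ is large enough, then $(d_k)$ fails to converge on this instance for some initialization.*

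Combining Theorem 1(i) with Proposition 3 gives an exact criterion.

**Corollary 1.** *Fix $\sigma>0$, a constant relaxation $\omega\in(0,2)$, and a nondecreasing sequence $(\ell_k)$ of positive integers. Then $d_k$ approaches the solution set of (1), for every instance satisfying Assumption 1 and every initialization, if and only if $\ell_k\to\infty$.*

## IV. Practical Implementation

*Number of inner steps.* With constant relaxation, $\ell_k=\lceil\log^2(k+2)\rceil$ satisfies (8) for every MDP, so $q$ need not be known. A residual of size $\varepsilon$ then costs $o(\varepsilon^{-2}\log^2(1/\varepsilon))$ QRPI steps. The constant choice $(\ell_k,\omega_k)=(2,1.5)$ of [1] performs well in the experiments reported there, but by Proposition 3 it can cycle.

*Relaxation.* To keep $\ell_k$ constant, take $\omega_k=\omega_0(k+1)^{-\alpha}$. Every $\alpha\in(0,1]$ meets the hypothesis of Theorem 1(i). Every $\alpha\in(1/3,1)$ satisfies (8) and gives a residual of order $o(k^{-(1-\alpha)/2})$.

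*Policy extraction.* Let $\pi_k$ be the policy obtained by normalizing $d_k\ge0$ in each state, chosen arbitrarily in states of zero mass. Let $P_{\pi_k}$ be its state transition matrix. Then $(I-\gamma P_{\pi_k}^\top)\Xi^\top d_k=-M^\top d_k$, so its occupancy measure satisfies
$$\|d_{\pi_k}-d_k\|_1\le(1-\gamma)^{-1}\|M^\top d_k+(1-\gamma)\rho\|_1 .$$
The right-hand side is $O(\operatorname{dist}(d_k,\mathcal D))$. Our guarantees therefore extend to the deployed policy.

## V. Conclusion

OS-CMDP converges with finite inner loops for general convex constraints, and for constant relaxation we identified exactly which nondecreasing schedules succeed. Two limitations remain. The constants $q$ and $\bar\eta$ involve polyhedral error bounds and may be hard to compute. Also, when only part (i) of Theorem 1 applies and solutions are not unique, we prove convergence to the solution set and leave convergence to a single point open.

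## Appendix

Besides standard properties of projections and of the DRA [15], we use three facts about polyhedra.

- **Hoffman [17].** The distance to the solution set of a consistent system of linear equalities and inequalities is at most a constant times the violation of the system.
- **Mangasarian and Shiau [18].** For a linear program with fixed cost and matrix, the optimal set is Lipschitz in the Hausdorff distance, as a function of the right-hand sides for which it is non-empty.
- **Robinson [19].** If $F:\mathbb R^n\to\mathbb R^n$ is continuous and piecewise affine with $F^{-1}(0)\neq\emptyset$, then $\|F(w)\|\ge\mu\min\{\operatorname{dist}(w,F^{-1}(0)),1\}$ for some $\mu\in(0,1]$ and all $w$.

### A. Derivations and Proofs for Section III-A

*Derivation of (5).* Eliminating $V$ from (2) gives
$$a=(I-Q)(w-\sigma c)-\sigma Q\varphi+b.\tag{9}$$
Thus $(I-Q)a=(I-Q)(w-\sigma c)$. Since $Qd$ is constant on $\mathcal D$, this implies $\mathbb P_{\mathcal D}(a)=\mathbb P_{\mathcal D}(w-\sigma c)$. The next step uses $\sigma\varphi=a^-$. If it is performed at $w'$, it produces
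$$(I-Q)a-Qa^-+b+(I-Q)(w'-w)=G(a)+(I-Q)(w'-w).\qquad\square$$

The next lemma is used for both loops.

**Lemma 1.** *Let $F$ be a firmly nonexpansive map from an affine space into its direction space, with zero set $\mathcal Y\ne\emptyset$, and let $\omega\in(0,2)$. The step $x\mapsto x-\omega F(x)$ does not increase the distance to $\mathcal Y$. Suppose that $\|F\|\ge\kappa$ at all points at distance $\varepsilon>0$ from $\mathcal Y$. Then the step decreases the distance by at least $\omega(1-\omega/2)\kappa^2/\varepsilon$ whenever $\operatorname{dist}(x,\mathcal Y)\ge\varepsilon$.*

*Proof.* The set $\mathcal Y$ is closed and convex. For $x\notin\mathcal Y$, write $x=\bar x+tu$ with $\bar x=\mathbb P_{\mathcal Y}(x)$, $t>0$, and $\|u\|=1$. Since $\|F(x)\|^2\le t\langle F(x),u\rangle$,
$$\|x-\omega F(x)-\bar x\|\le\sqrt{t^2-\omega(2-\omega)t\langle F(x),u\rangle}\le t-\omega(1-\omega/2)\langle F(x),u\rangle\le t .$$
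If $t\ge\varepsilon$, the point $x'=\bar x+\varepsilon u$ is at distance $\varepsilon$ from $\mathcal Y$. Monotonicity gives $\langle F(x),u\rangle\ge\langle F(x'),u\rangle\ge\kappa^2/\varepsilon$. $\square$

*Proof of Proposition 1.* Define
$$\mathcal E(a)=\{e\in a+\operatorname{ran}Q\mid e^+\in\mathcal D\},\qquad\delta(a)=\operatorname{dist}(a,\mathcal E(a)).$$

*Step 1: $\delta$ is Lipschitz.* Let $\bar d=\mathbb P_{\mathcal D}(a)$. By the optimality conditions of this projection, $\mathcal E(a)$ is non-empty and consists of the vectors $\bar d-p$ with
$$p\ge0,\qquad (I-Q)p=(I-Q)(\bar d-a),\qquad \bar d^\top p=0 .$$
Under the first two conditions, $0\le\bar d^\top p=b^\top p+\bar d^\top(I-Q)(\bar d-a)$. The admissible $p$ are therefore the minimizers of $b^\top p$ subject to the first two conditions. Only the right-hand side of this linear program depends on $a$, and it is Lipschitz in $a$. By [18], $\mathcal E$ is Lipschitz, and so is $\delta$, say with constant $L$. Since $e^+=\bar d$ on $\mathcal E(a)$, we also have $s(a)\le\|a^+-\bar d\|\le\delta(a)$.

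*Step 2: a uniform error bound.* For $\mathcal I\subseteq\{1,\dots,n\}$, let $\mathcal O_{\mathcal I}$ be the cone of non-negative vectors supported in $\mathcal I$. Each cone $Q\mathcal O_{\mathcal I}$ is closed. Choose $s_0>0$ below all the positive values among the finitely many numbers $\operatorname{dist}(b,Q\mathcal O_{\mathcal I})$.

Suppose that $s(a)\le s_0$, and let $\mathcal I$ be the support of $a^+$. Then $\mathcal D\cap\mathcal O_{\mathcal I}\ne\emptyset$. By [17], this set contains a point $d$ with $\|d-a^+\|\le H_0s(a)$, where $H_0$ can be chosen independently of $\mathcal I$. The vectors $d$ and $a^-$ have disjoint supports, so $\delta(d-a^-)=0$. Hence $\delta(a)\le LH_0s(a)$. With $H_1=\max\{LH_0,1/s_0\}$, we obtain
$$\min\{\delta(a),1\}\le H_1s(a)\qquad\text{for all }a.\tag{10}$$

*Step 3: decrease of $\delta$.* If $x-y\in\operatorname{ran}Q$, then
$$\langle Q(x^+-y^+),x-y\rangle=\langle x^+-y^+,x-y\rangle\ge\|Q(x^+-y^+)\|^2 .$$
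So $x\mapsto Qx^+-b$ is firmly nonexpansive on $a+\operatorname{ran}Q$, with zero set $\mathcal E(a)$. In particular, $G$ is nonexpansive there. Since $s(a)=\|G(a)-a\|$, this gives $s(G(a))\le s(a)$. Lemma 1 with $\omega=1$ and $\varepsilon=\min\{\delta(a),1\}$, together with (10) and $s\le\delta$, yields
$$\delta(G(a))\le\delta(a)-\min\{s(a),1\}/(2H_1^2).$$
The case $\delta(a)=0$ is trivial.

*Step 4: large residuals.* Since $M\mathbf 1_S=-(1-\gamma)\mathbf 1_n$, we have $\mathbf 1_n\in\operatorname{ran}Q$. For $d\ge0$, it follows that $\|Qd\|\ge\mathbf 1_n^\top d/\sqrt n\ge\|d\|/\sqrt n$. Hence $\|(I-Q)d\|\le\theta\|d\|$, where $\theta:=1-1/(2n)$.

We have $\|b\|\le1$ and $G(a)=(I-Q)a^++b-a^-$. Thus $\|(G(a)+y)^+\|\le\theta\|a^+\|+1+\|y\|$ for all $y$. Also, $\|a^+\|\le\sqrt n\,(s(a)+1)$. The function $\chi(a):=\max\{\|a^+\|-2n,0\}$ therefore satisfies
$$\chi(G(a)+y)\le\theta\chi(a)+\|y\|,\qquad\chi(a)\le\sqrt n\,s(a).\tag{11}$$

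*Step 5: conclusion.* Set $W=2H_1^2(2n+1)\delta+2n\chi$, which is Lipschitz. Since $s(a)\le\|a^+\|+1\le\chi(a)+2n+1$, Steps 3 and 4 give
$$W(a)-W(G(a))\ge(2n+1)\min\{s(a),1\}+\chi(a)\ge s(a).$$
Similarly, $\|a^+-\bar d\|\le(2n+1)\min\{\delta(a),1\}+\chi(a)$. Both inequalities in (7) now follow from (10) and (11) for $H$ large enough. $\square$

By (6), the iterates of $G$ have finite length, and $s=W=0$ at their limit. All estimates below thus remain valid for $\ell_k=\infty$.

### B. Proofs for Sections III-B and III-C

Let $\beta=1-\bar\omega/2$ and
$$J(w)=\mathbb P_{\mathcal D}(w-\sigma c),\qquad F(w)=J(w)-\mathbb P_{\mathcal C}(2J(w)-w).$$
The map $F$ is the residual of the exact DRA. It is firmly nonexpansive, and its zero set is $\mathcal Z=\{d^\star+\sigma\nu^\star\mid(d^\star,\nu^\star)\in\mathcal K\}$. We write $s_k,W_k,\chi_k$ for the values of $s,W,\chi$ at $a_k$, and we set
$$r_k=d_k-z_k,\qquad R_k=\|F(w_k)\|,\qquad\Delta_k=\operatorname{dist}(w_k,\mathcal Z).$$

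For fixed $w$, the map $d\mapsto d-\mathbb P_{\mathcal C}(2d-w)$ is nonexpansive, because $2\mathbb P_{\mathcal C}-I$ is. Consequently,
$$\|r_k-F(w_k)\|\le\|d_k-J(w_k)\|\le Hs_k\le HW_k.\tag{12}$$
The maps $J$, $I-J$, and $F$ are nonexpansive. For every $w^\star=d^\star+\sigma\nu^\star\in\mathcal Z$, we therefore have
$$\max\{\|d_k-d^\star\|,\ \sigma\|\nu_k-\nu^\star\|,\ \|r_k\|\}\le\|w_k-w^\star\|+Hs_k.\tag{13}$$

Define $X_k=W_k+(m_k-1)s_k$. Then $X_k\ge m_ks_k$, and $X_k\le Hm_ks_k$ whenever $W_k\le1$. From (5) and (6),
$$X_{k+1}\le W(a_k')\le W_k-s_k+H\omega_k\|r_k\|=X_k-m_ks_k+H\omega_k\|r_k\|.\tag{14}$$

The residual $r_k$ is not known to be bounded. The next lemma controls it on average, without any feasibility assumption. Fix $\hat z\in\mathcal C$ and let
$$\Phi(w)=\max_{z\in\mathcal C}\Big\{w^\top(\hat z-z)+\tfrac12\|\hat z\|^2-\tfrac12\|z\|^2\Big\}\ge0,$$
$$U_k=\frac4\beta\Big(\Phi(w_k)+\frac{2n}{\beta}\omega_k\chi_k^2\Big),\qquad B_k=\eta_k(X_k+HU_k).$$

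**Lemma 2.** *There is $K\ge1$, depending only on $n$, $\beta$, and $\hat z$, such that $\eta_k\le\beta/(8n^2)$ implies*
$$U_{k+1}\le U_k-\omega_k\|r_k\|+K\omega_k,\qquad B_{k+1}\le B_k-\omega_ks_k+HK\eta_k\omega_k.\tag{15}$$

*Proof.* The gradient $\nabla\Phi(w)=\hat z-\mathbb P_{\mathcal C}(-w)$ is 1-Lipschitz. Comparing $d=d_k$ with $d=0$ in the nonexpansive map above gives $\|r_k+\mathbb P_{\mathcal C}(-w_k)\|\le\|d_k\|$. Hence $\|\nabla\Phi(w_k)-r_k\|\le\chi_k+K_0$, where $K_0=\|\hat z\|+2n$. The descent lemma and Young's inequality yield
$$\begin{aligned}\Phi(w_{k+1})&\le\Phi(w_k)-\beta\omega_k\|r_k\|^2+\omega_k\|r_k\|(\chi_k+K_0)\\&\le\Phi(w_k)-\frac\beta2\omega_k\|r_k\|^2+\frac{\omega_k}{\beta}(\chi_k^2+K_0^2).\end{aligned}$$

Note that $m\theta^{m-1}\le\sum_{j<m}\theta^j\le2n$. By (5) and (11),
$$\chi_{k+1}\le\theta^{m_k-1}(\theta\chi_k+\omega_k\|r_k\|)\le\theta\chi_k+2n\eta_k\|r_k\| .$$
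Convexity of the square gives $\chi_{k+1}^2\le\theta\chi_k^2+(2n)^3\eta_k^2\|r_k\|^2$. Combining these bounds with $\omega_{k+1}\le\omega_k$ and $(2n)^4\eta_k^2/\beta\le\beta/4$, we get
$$U_{k+1}\le U_k-\omega_k\|r_k\|^2+4K_0^2\omega_k/\beta^2 .$$
This proves the first claim with $K=1+4K_0^2/\beta^2$. The second follows from the first, (14), and $\eta_{k+1}\le\eta_k$. $\square$

The set $\mathcal Z$ can be unbounded, so the following property does not follow from compactness.

**Lemma 3.** *Under Assumption 1, every sequence with $F(w^j)\to0$ satisfies $\operatorname{dist}(w^j,\mathcal Z)\to0$.*

*Proof.* For polyhedral $\mathcal C$, apply [19]. Otherwise, take $\hat d\in\mathcal D\cap\operatorname{ri}\mathcal C$. It suffices to prove the claim along a subsequence. Put $F^j=F(w^j)$, $x^j=J(w^j)$, $z^j=x^j-F^j\in\mathcal C$, and $y^j=x^j+F^j-w^j$. The two projections give
$$y^j\in\mathrm N_{\mathcal C}(z^j),\qquad F^j-y^j-\sigma c\in\mathrm N_{\mathcal D}(x^j).$$
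We may assume that $x^j,z^j\to\bar d\in\mathcal C\cap\mathcal D$. Since $\mathcal D$ is polyhedral, $\mathrm N_{\mathcal D}(x^j)\subseteq\mathrm N_{\mathcal D}(\bar d)$ for large $j$.

Let $\mathcal L$ be the direction space of the affine hull of $\mathcal C$, and let $u^j=\mathbb P_{\mathcal L}(y^j)\in\mathrm N_{\mathcal C}(z^j)$. The set $\mathcal C$ contains a relative ball of some radius $\varepsilon>0$ around $\hat d$. Therefore,
$$\begin{aligned}\varepsilon\|u^j\|\le\langle u^j,z^j-\hat d\rangle&=\langle u^j,z^j-\bar d\rangle+\langle y^j,\bar d-\hat d\rangle\\&\le\|u^j\|\,\|z^j-\bar d\|+\langle F^j-\sigma c,\bar d-\hat d\rangle .\end{aligned}$$
So $(u^j)$ is bounded, and we may assume that $u^j\to\bar u\in\mathrm N_{\mathcal C}(\bar d)$.

The distance from $y^j$ to each of the polyhedra $\bar u+\mathcal L^\perp\subseteq\mathrm N_{\mathcal C}(\bar d)$ and $-\sigma c-\mathrm N_{\mathcal D}(\bar d)$ tends to zero. Their difference is closed, so they intersect. By [17], the intersection contains points $\tilde y^j$ with $y^j-\tilde y^j\to0$. Then $(\bar d,-\tilde y^j/\sigma)\in\mathcal K$ and $w^j-(\bar d-\tilde y^j)\to0$. $\square$

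**Lemma 4.** *Let Assumption 1 hold. For every $\varepsilon>0$ there is $\bar\eta>0$, depending only on $\varepsilon$, the problem data, $\sigma$, and $\bar\omega$, such that $\lim_k\eta_k<\bar\eta$ implies $\Delta_k+X_k\le\varepsilon$ for all large $k$.*

*Proof.* Choose $\hat z$ to be a solution of (1). For $(d^\star,\nu^\star)\in\mathcal K$ and $z\in\mathcal C$,
$$\langle\nu^\star,\hat z-z\rangle\le\langle\nu^\star,\hat z-d^\star\rangle\le c^\top(\hat z-d^\star)=0 .$$
Thus $\Phi(w)\le\Phi(w-\sigma\nu^\star)\le\frac12\|w-\sigma\nu^\star+\hat z\|^2$. Since $\|d^\star\|,\|\hat z\|\le1$, it follows that $\Phi(w_k)\le\frac12(\Delta_k+2)^2$.

*Step 1: the outer variable.* Fix $\varepsilon_1\in(0,1/H)$. By Lemmas 1 and 3, there is $\alpha\in(0,\varepsilon_1/2]$ such that the exact step $w_k-\omega_kF(w_k)$ reduces the distance to $\mathcal Z$ by at least $2\alpha\omega_k$ whenever $\Delta_k\ge\varepsilon_1$. By (12), the actual step differs from it by at most $H\omega_ks_k$. Let
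$$\bar\eta=\min\Big\{\frac{\beta}{8n^2},\ \frac1{2H^2},\ \frac{\alpha}{H(H+1)K}\Big\},\qquad\Lambda_k=\Delta_k+(H+1)B_k,$$
and consider indices with $\eta_k\le\bar\eta$. By (15), $\Lambda_{k+1}\le\Lambda_k+\alpha\omega_k$ always holds. There are two cases.

- If $\max\{\Delta_k,s_k\}\ge\varepsilon_1$, then (15) gives the stronger bound $\Lambda_{k+1}\le\Lambda_k-\alpha\omega_k$.
- Otherwise, $\chi_k\le W_k\le Hs_k<1$. Then $\eta_kX_k\le2H\varepsilon_1$ and $U_k\le18/\beta+16n/\beta^2$. Since $\eta_k\le\varepsilon_1$, we get $\Lambda_{k+1}\le K_1\varepsilon_1$, where $K_1$ depends only on $H$, $n$, and $\beta$.

Since $\Lambda_k\ge0$ and $t_k\to\infty$, the second case must occur. At all later indices, $\Delta_k\le\Lambda_k\le\varepsilon_2:=K_1\varepsilon_1$.

*Step 2: the inner variable.* Suppose that $\Delta_k\le\varepsilon_2<1/2$ and $2H^2\eta_k\le1$ for all large $k$. By (13) and (14),
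$$X_{k+1}\le X_k-\tfrac12m_ks_k+H\omega_k\varepsilon_2 .$$
If $s_k>4H\eta_k\varepsilon_2$, then $X_{k+1}\le X_k-H\omega_k\varepsilon_2$. Otherwise $Hs_k<1$, so $X_k\le Hm_ks_k\le8H^2\varepsilon_2$ and $X_{k+1}\le9H^2\varepsilon_2$. As in Step 1, we conclude that $X_k\le9H^2\varepsilon_2$ for all large $k$. Taking $\varepsilon_1$ small enough completes the proof. $\square$

*Proof of Theorem 1(i).* Lemma 4 gives $\Delta_k\to0$ and $s_k\to0$. The claim follows from (13). $\square$

*Proof of Theorem 1(iii).* Take $\mu$ from [19] and set $\alpha=\beta\mu^2$. Choose $\bar\eta\le\alpha/(4H^2)$ so that Lemma 4 applies with $\varepsilon=1$. For large $k$, Lemma 1 with $\varepsilon=\Delta_k$ and (12) give
$$\Delta_{k+1}\le(1-\alpha\omega_k)\Delta_k+H\omega_ks_k,$$
which also holds if $\Delta_k=0$. Let $\Gamma_k=\Delta_k+2H\eta_kX_k$. Using (14) and $\|r_k\|\le\Delta_k+Hs_k$, we obtain
$$\Gamma_{k+1}\le\Gamma_k-\frac\alpha2\omega_k(\Delta_k+Hs_k).$$
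Since $W_k\le1$, we have $\Gamma_k\le4H(\Delta_k+Hs_k)$. Therefore,
$$\Gamma_{k+1}\le\Big(1-\frac{\alpha\omega_k}{8H}\Big)\Gamma_k,\qquad\|w_{k+1}-w_k\|\le\frac2\alpha(\Gamma_k-\Gamma_{k+1}).$$
Hence $\Gamma_k\to0$, and $w_k$ converges to some $w^\star\in\mathcal Z$ with $\|w_k-w^\star\|\le2\Gamma_k/\alpha$. Step 2 of Lemma 4 now applies with arbitrarily small $\varepsilon_2$, so $s_k\to0$. Convergence follows from (13). If $\inf_k\omega_k>0$, then $\Gamma_k$ decays geometrically, and so does $s_k\le\Gamma_k/\omega_k$. $\square$

For the remaining claims, let $\tau_k=\omega_kq^{m_k}$ and $q_1=(1+q)/2$. Condition (8) reads $\sum_k\omega_k\tau_k^2<\infty$.

**Lemma 5.** *Let (8) hold, with no feasibility assumption. There are $K_2,K_3,K_4>0$ such that, with $N_k=R_k^2+K_3\omega_kW_k^2$ and for all large $k$,*
$$W_{k+1}\le q_1W_k+K_2\tau_kR_k,\qquad N_{k+1}\le(1+K_4\omega_k\tau_k^2)N_k.\tag{16}$$
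*In particular, $W_k\to0$ and $R_k$ converges.*

*Proof.* The sequence $\tau_k$ is nonincreasing and $t_k\to\infty$, so $\tau_k\to0$. Thus $\omega_k\to0$ or $m_k\to\infty$, and in both cases $\eta_k\to0$. Summing (15) gives
$$\sum_{j\le k}\omega_j\|r_j\|\le Kt_k+O(1),\qquad\sum_{j\le k}\omega_js_j=o(t_k).$$
For each $\varepsilon>0$, infinitely many $k$ therefore satisfy $\|r_k\|+s_k/\varepsilon\le K+1$. By (7) and (12), there is a subsequence along which $W_k\to0$ and $R_k\le K+2$.

Call $k$ *good* if $W_k\le1$ and $R_k\le K+3$. At good indices, $\|r_k\|\le K+3+H$, and
$$W(a_k')\le qW_k+H\omega_k\|r_k\|\le\overline W$$
for a constant $\overline W$. If $\omega_k\to0$, then $W(a_k')\le1$ at large good indices, and we set $j_0=0$. Otherwise $m_k\to\infty$, and $j_0=\lceil H\overline W\rceil$ applications of $G$ bring $W$ to at most $1$. In both cases, large good indices satisfy $m_k>j_0$ and
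$$W_{k+1}\le q^{m_k-1-j_0}W(a_k')\le qW_k+K_2\tau_k(R_k+HW_k),$$
where $K_2=Hq^{-1-j_0}$. Since $\tau_k\to0$, this gives the first inequality in (16), and $W_{k+1}\le1$, at all large good indices.

Next, let $e=r_k-F(w_k)$ and $y=F(w_{k+1})-F(w_k)$. Firm nonexpansiveness gives $\|y\|^2\le-\omega_k\langle y,F(w_k)+e\rangle$. Hence
$$R_{k+1}^2-R_k^2\le-\Big(\frac2{\omega_k}-1\Big)\|y\|^2+2\|y\|\|e\|\le\frac{\omega_k\|e\|^2}{2-\omega_k}\le\frac{H^2}{2\beta}\omega_kW_k^2.\tag{17}$$
The first inequality in (16) implies $W_{k+1}^2\le q_1W_k^2+K_2^2\tau_k^2R_k^2/(1-q_1)$. The second follows at large good indices, with $K_3=H^2/(2\beta(1-q_1))$ and $K_4=K_3K_2^2/(1-q_1)$.

Finally, start at a late index $k$ of the subsequence for which $N_k\prod_{j\ge k}(1+K_4\omega_j\tau_j^2)\le(K+3)^2$. By induction, all later indices are good. Then (16) shows that $W_k\to0$ and that $N_k$, hence $R_k$, converges. $\square$

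We now compare Algorithm 1 with an exact trajectory $\tilde w_{j+1}=\tilde w_j-\omega_jF(\tilde w_j)$, $j\ge k$. An exact step applied to both $w_j$ and $\tilde w_j$ lowers their squared distance by at least $2\beta\omega_j\|F(w_j)-F(\tilde w_j)\|^2$. By (12), the triangle inequality, and induction on $l>k$,
$$\Big(\|w_l-\tilde w_l\|^2+2\beta\sum_{j=k}^{l-1}\omega_j\|F(w_j)-F(\tilde w_j)\|^2\Big)^{1/2}\le\|w_k-\tilde w_k\|+H\sum_{j=k}^{l-1}\omega_jW_j.\tag{18}$$
Let $\epsilon_k^2=\sum_{j\ge k}\omega_j\tau_j^2$, which tends to zero. Multiply the first inequality in (16) at index $j$ by $\omega_j\ge\omega_{j+1}$, sum, and apply the Cauchy–Schwarz inequality. For a constant $K_5$ and all large $k$, this gives
$$H\sum_{j=k}^{l-1}\omega_jW_j\le K_5W_k+K_5\epsilon_k\Big(\sum_{j=k}^{l-1}\omega_jR_j^2\Big)^{1/2}.\tag{19}$$
The way we absorb the last term is in the spirit of the square-summable relative tolerances of [5].

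*Proof of Theorem 1(ii).* Take $\tilde w_j\equiv w^\star\in\mathcal Z$, and fix a large $k$ with $K_5\epsilon_k<\sqrt{2\beta}$. Then (18) and (19) imply
$$\sum_j\omega_jR_j^2<\infty,\qquad\sum_j\omega_jW_j<\infty .$$
Since $R_j$ converges, its limit is zero. By (18), $\|w_j-w^\star\|$ converges for every $w^\star\in\mathcal Z$. The bounded sequence $(w_j)$ has a limit point, which lies in $\mathcal Z$, so the whole sequence converges to it. Convergence of $(d_k,z_k,\nu_k)$ follows from (13).

For the rate, note that $\sum_j\omega_jN_j<\infty$. By (16), $N_l\le2N_j$ for all large $j\le l$. Thus $(t_l-t_k)N_l\le2\sum_{j>k}\omega_jN_j$ for large $k<l$. Letting $l\to\infty$ and then $k\to\infty$ gives $R_l=o(t_l^{-1/2})$. Since $t_{l+1}/t_l\to1$ and $q_1<1$, the first inequality in (16) gives $W_l=o(t_l^{-1/2})$. The claim follows from (12). $\square$

*Proof of Proposition 2.* Fix any $\tilde w$ and a large $k$, and start the exact trajectory at $\tilde w_k=\tilde w$. The computation (17) with $e=0$ shows that $\|F(\tilde w_j)\|\le\|F(\tilde w)\|$. Insert (19) into (18), divide by $\sqrt{t_l}$, and let $l\to\infty$. We obtain
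$$\liminf_j\|F(w_j)-F(\tilde w_j)\|\le\frac{K_5\epsilon_k}{\sqrt{2\beta}}\sup_jR_j .$$
Letting $k\to\infty$ yields $\lim_jR_j\le\|F(\tilde w)\|$. By [1, Prop. 3], $\inf_{\tilde w}\|F(\tilde w)\|\le\|v\|$. Since $F(w_j)\in\mathcal D-\mathcal C$, the projection inequality gives $\|F(w_j)-v\|^2\le R_j^2-\|v\|^2$. Hence $F(w_j)\to v$, and the first part follows from (12).

If $\omega_k\equiv1$ and $\sum_kq^{m_k}<\infty$, then (16) gives $\sum_kW_k<\infty$. Taking $\tilde w_k=w_k$ in (18) and using (12),
$$\sup_{l\ge k}\|d_l-J(\tilde w_l)\|\le H\sum_{j\ge k}W_j\longrightarrow0\qquad(k\to\infty).$$
For each $k$, the sequence $J(\tilde w_l)$ has the properties recalled in Section III-C. Therefore $d_{l+1}-d_l\to0$. In the polyhedral case, $(d_l)$ is Cauchy, and its limit belongs to the closed set of minimizers. $\square$

### C. Proof of Proposition 3

With one state and four actions, $\mathcal D$ is the unit simplex and $Q=\frac14\mathbf 1\mathbf 1^\top$. Let $g=(1,1,1,0)/\sqrt3$ and $e=(0,0,0,1)$. We write $[x;y]$ for the vector with coordinates $x\in\mathbb R^2$ in an orthonormal basis of $\{g,e\}^\perp$ and coordinates $y\in\mathbb R^2$ along $g,e$. With $f=(1,-\sqrt3)^\top$, we have $(I-Q)[x;y]=[x;\frac14ff^\top y]$.

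*Step 1: the inner loop.* Suppose that $w^\star-\sigma c=d^\star-p^\star e$, where $d^\star\in\mathcal D$ and $d_4^\star=0$. Let $w=w^\star+[x;y]$, $\sigma\varphi=pe$, and $\vartheta=f^\top y-\sqrt3(p-p^\star)$. Then (9) becomes
$$a=d^\star+[x;(\vartheta/4,0)]-\big(p+\sqrt3\,\vartheta/4\big)e.\tag{20}$$
Assume that the first three entries of $a$ and the number $p+\sqrt3\vartheta/4$ are non-negative. Then a QRPI step replaces $p$ by $p+\sqrt3\vartheta/4$ and $\vartheta$ by $\vartheta/4$. Along this recursion $p$ is monotone, and $\ell$ steps return $d=d^\star+[x;(4^{-\ell}\vartheta,0)]$.

*Step 2: an undamped mode.* Define
$$\lambda=\exp(2\pi i/T),\qquad\zeta=\frac{\lambda-1}{\omega},\qquad h=\frac{\lambda-1}{4^m\lambda-1},\qquad E=\begin{pmatrix}1&-\sqrt3\\0&0\end{pmatrix}.$$
Since $E^2=E$,
$$Y:=\frac{\zeta}{1+\zeta}(\zeta I+hE)\big((1+\zeta)I-hE\big)^{-1}=\alpha_0(I-E)+\alpha_1E,$$
where
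$$\alpha_0=\frac{\zeta^2}{(1+\zeta)^2},\qquad\alpha_1=\frac{\zeta(\zeta+h)}{(1+\zeta)(1+\zeta-h)} .$$
Put $\phi=2\pi/(\omega T)$ and $\mu=\omega/(4^m-1)$. As $T\to\infty$, we have $\zeta=i\phi+O(\phi^2)$ and $h=\mu\zeta+O(\phi^2)$. Hence
$$\alpha_0=-\phi^2+O(\phi^3),\qquad\alpha_1=-(1+\mu)\phi^2+O(\phi^3).$$

For real $t$, let
$$\Sigma=\begin{pmatrix}-\operatorname{Re}\alpha_1+\sqrt3\,t&t\\t&-\operatorname{Re}\alpha_0-\sqrt3\,t\end{pmatrix}.$$
Expanding the determinant gives
$$-\det(\Sigma+Y)=4t^2+\sqrt3\operatorname{Re}(\alpha_0-\alpha_1)\,t+\operatorname{Im}\alpha_0\operatorname{Im}\alpha_1 .$$
The linear coefficient is asymptotic to $\sqrt3\mu\phi^2$, and the constant term is $O(\phi^6)$. For large $T$, there is thus a real root $t=O(\phi^4)$. With this root, $\Sigma=\phi^2\operatorname{diag}(1+\mu,1)+O(\phi^3)$ is positive definite. Let $\Theta=\Sigma^{1/2}=O(\phi)$ and $\mathcal L=\{[x;\Theta x]\}$, so that $\mathcal L^\perp=\{[-\Theta y;y]\}$.

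Choose $\xi\in\mathbb C^2\setminus\{0\}$ with $(\Sigma+Y)\xi=0$, and define
$$\hat x=-\Theta\xi/\zeta,\qquad\hat y=\big((1+\zeta)I-hE\big)^{-1}\xi,\qquad\hat p=(1-h)f^\top\hat y/\sqrt3,$$
$$\hat w=[\hat x;\hat y],\qquad\hat d=[\hat x;hE\hat y].$$
The equation for $\xi$ gives $(\zeta I+hE)\hat y=(1+\zeta)\Theta\hat x$. Therefore,
$$\hat z:=\hat d+\zeta\hat w=(1+\zeta)[\hat x;\Theta\hat x],\qquad\hat u:=2\hat d-\hat w-\hat z=[\Theta\xi;-\xi].\tag{21}$$

We claim that $\hat p\ne0$. Otherwise $E\hat y=0$, so $E\xi=0$ and $\Sigma\xi=-\alpha_0\xi$. Then $\alpha_0<0$, and $(1+\zeta)/\zeta$ is purely imaginary. This is impossible, since its real part is $1-\omega/2$. We may thus scale $\xi$ so that $\hat p=-p^\star\lambda$, with $p^\star>0$ as small as we wish.

*Step 3: the instance.* Set
$$w^\star=[x_w;y_w]=-\operatorname{Re}\hat w,\qquad y^\star=(1/\sqrt3,0)-y_w,\qquad u^\star=[-\Theta y^\star;y^\star],$$
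$$d^\star=w^\star+u^\star,\qquad\sigma c=p^\star e-u^\star,\qquad\mathcal C=\{d\mid u_\pm^\top(d-d^\star)\le0\},$$
where $u_\pm=[-\Theta y_\pm;y_\pm]$ and $y_\pm=(1,\pm1)$. Take $T$ large and then $p^\star$ small. The point $d^\star$ lies in $\mathcal D$, has $d_4^\star=0$, and is close to $(1,1,1,0)/3$. The vector $u^\star$ is a strictly positive combination of $u_+$ and $u_-$, which span $\mathcal L^\perp$. Step 1 applies because $w^\star-\sigma c=d^\star-p^\star e$.

A small step from $d^\star$ in the direction $[\Theta^{-1}(1,0)^\top;0]$ stays in $\mathcal D$ and makes both constraints strict. For feasible $d$,
$$\sigma c^\top(d-d^\star)=p^\star d_4-\langle u^\star,d-d^\star\rangle\ge0 .$$
Equality forces $d_4=0$ and $d-d^\star\in\mathcal L$. Then $d-d^\star=[x;0]$ with $\Theta x=0$, so $d^\star$ is the unique solution.

*Step 4: the orbit.* Let
$$p_k=p^\star+\operatorname{Re}(\lambda^k\hat p)=p^\star\big(1-\cos(2\pi(k+1)/T)\big)\ge0 .$$
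We prove by induction that $w_k=w^\star+\operatorname{Re}(\lambda^k\hat w)$ and $\sigma\varphi_{k-1}=p_{k-1}e$. For $k=0$, this is the zero initialization.

Since $1-(1-h)/\lambda=4^mh$, inner loop $k$ starts with $\vartheta=4^m\operatorname{Re}(\lambda^khf^\top\hat y)$. After $m$ steps, the recursion of Step 1 reaches $\vartheta=\operatorname{Re}(\lambda^khf^\top\hat y)$, that is, $p=p_k$. The intermediate values of $p$ lie between $p_{k-1}\ge0$ and $p_k\ge0$. For small $p^\star$, the first three entries of (20) remain positive, uniformly in $k$. The recursion is therefore valid, and $d_k=d^\star+\operatorname{Re}(\lambda^k\hat d)$.

By (21),
$$2d_k-w_k=\big(d^\star+\operatorname{Re}(\lambda^k\hat z)\big)+\big(u^\star+\operatorname{Re}(\lambda^k\hat u)\big).$$
Both constraints are active at the first summand. For small $p^\star$, the second summand lies in the cone generated by $u_\pm$. Hence $z_k=d^\star+\operatorname{Re}(\lambda^k\hat z)$. The identity $\omega(\hat z-\hat d)=(\lambda-1)\hat w$ closes the induction. Since $\hat x\ne0$, the minimal period of $(d_k)$ is $T$.

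*Step 5: eventually constant schedules.* Suppose that $\ell_k=m$ for $k\ge k_0$. Near $(w^\star,p^\star)$, the inner loop is described by Step 1, and
$$z-d^\star=\mathbb P_{\mathcal L}\big(2(d-d^\star)-(w-w^\star)\big).$$
An outer iteration with $\ell$ inner steps therefore acts on $(w-w^\star,p-p^\star)\in\mathbb R^5$ by a matrix $L_\ell(\Theta)$. This matrix is continuous in $\Theta$, including at $\Theta=0$.

Each $L_\ell(0)$ fixes the hyperplane $\{\vartheta=0\}$ pointwise and multiplies $\vartheta$ by $4^{-\ell}(1-\omega)$. In particular, $L_m(0)$ has a simple eigenvalue in $(-1,1)$ whose eigenvector is transversal to that hyperplane. By continuity, for large $T$ the matrix $L_m(\Theta)$ has a real eigenvector $\psi$ with eigenvalue in $(-1,1)$, and
$$\operatorname{ran}\big(L_{\ell_{k_0-1}}(\Theta)\cdots L_{\ell_0}(\Theta)\big)+\mathbb R\psi=\mathbb R^5 .$$
Some initial deviation is thus mapped, at time $k_0$, to $\operatorname{Re}(\hat w,\hat p/\lambda)$ plus a multiple of $\psi$. From then on, the linear orbit is the periodic orbit of Step 4 plus a vanishing term. The whole orbit is bounded, so after scaling it down it stays in the region where the linear description is valid. The resulting sequence $(d_k)$ does not converge. $\square$
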